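# When can agents ignore their private history in a multi-agent MDP problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents control independent Markov chains, share a cost, and can communicate. Sudhakara, Kartik, Jain and Nayyar showed, for on-demand state sharing and an erasure variant of it, that the agents lose nothing by ignoring their private histories. We determine all finite memoryless communication mechanisms, with or without state sharing, for which this holds in every instance. Instances may have time-varying data and state-dependent communication prices. The criterion is a rank-one condition on a reduced form of the mechanism. When it holds, no private memory is needed and the optimal cost is computable in polynomial space. When it fails, optimal strategies for horizon $T$ need $\Theta(T)$ bits of private memory in the worst case, even if all common knowledge is stored for free. For channels that have positive capacity and never share states, the failure survives approximation. With costs in $[0,1]$, a limit of $b$ private bits can cost $\Omega(T/(b+1))$ over long horizons, and approximating the optimal cost within $T^{1-\eta}$ is NEXP-hard for every $\eta>0$. A single binary symmetric channel without feedback is an example.

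## 1 Introduction

Dynamic programs for teams of agents are usually derived in two steps. One first shows that each agent can discard most of its private information. One then applies the common information approach (Nayyar et al., 2013) to what remains. The second step is general. The first is verified model by model, and without it the coordinator's beliefs and prescriptions are defined on spaces that grow exponentially with time.

Sudhakara et al. (2021) carry out both steps for two agents with independent dynamics who may pay to share their states. They also allow an attempt to fail, provided both agents still see who made it. This raises the question of how far the result extends. Independent dynamics might make private history dispensable under any reasonable way of communicating, at least approximately. We show that this is not so, and we locate the boundary.

**Contributions** (i) We give a necessary and sufficient condition on a finite memoryless two-agent mechanism for private history to be dispensable in every instance. Instances may be time-varying and have state-dependent prices. The condition can be checked by finitely many linear programs and a rank computation. The worst-case private memory is either zero or $\Theta(T)$ bits (Theorem 1). In particular, the result for the erasure model becomes false if a failed attempt does not reveal who made it.

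(ii) For positive-capacity channels without state sharing that violate the condition, we show that $b$ bits of private memory can lose $\Omega(1/(b+1))$ per step with bounded costs (Theorem 2).

(iii) For the same channels, approximating the optimal cost within $T^{1-\eta}$ is NEXP-hard (Theorem 3). Under the condition, the exact cost is computable in polynomial space. So, unless PSPACE = NEXP, no other choice of sufficient statistics yields a polynomial-space dynamic program for these channels.

**Related Work** Sufficient conditions for reducing private information are known for control sharing (Mahajan, 2013), for costly state sharing (Sudhakara et al., 2021; Kartik et al., 2022), and in abstract form (Tavafoghi et al., 2022). In real-time coding, the structure available with feedback (Walrand and Varaiya, 1983) is simpler than that available without it (Teneketzis, 2006). We are not aware of an earlier converse covering all mechanisms.

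General Dec-POMDPs are NEXP-complete (Bernstein et al., 2002) and hard to approximate (Rabinovich et al., 2003). Dec-MDPs with independent transitions and observations are NP-complete (Goldman and Zilberstein, 2004), and small relaxations of independence restore the general complexity (Allen and Zilberstein, 2009). Liu et al. (2026) give hardness results and algorithms for joint communication and control when everything shared becomes common information. In our setting the dynamics stay independent, the mechanism is fixed in advance, and its outputs affect neither dynamics nor costs.

Our ordering of mechanisms adapts those of Shannon (1958) and Lehrer et al. (2010), and our reduced form is modeled on the core of a graph (Hell and Nešetřil, 1992). The block rank-one condition appears in secure computation (Kilian, 2000; Maji et al., 2012) and in counting complexity (Bulatov and Grohe, 2005). Eliciting signals through joint payments is in the spirit of Crémer and McLean (1988). Other borrowed tools are credited where they are used.

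**Notation** Superscripts index agents, subscripts index time, and $-i$ is the agent other than $i$. We write $X_t=(X^1_t,X^2_t)$ and $X_{1:t}=(X_1,\dots,X_t)$. Vector inequalities are coordinatewise. Implicit constants may depend on the mechanism.

## 2 Problem Formulation

Agent $i\in\{1,2\}$ observes a local state $X^i_t$ and chooses a control $U^i_t$, both from finite sets. The initial states are independent, and $X^i_{t+1}\sim P^i_t(\cdot\mid X^i_t,U^i_t)$ with independent noises.

**Communication mechanism:** A *mechanism* $\mathsf Q=(Q,\kappa)$ has finite input sets $\mathcal M^i$ and output sets $\mathcal Y^i$. It is given by rational tariffs $\kappa(m)\ge0$ and rational numbers $Q(y\mid m)\ge 0$ such that
$$\tau(m):=1-\sum_yQ(y\mid m)\ge0 .$$
At time $t$, before choosing controls, the agents choose inputs $M_t$. With probability $Q(y\mid M_t)$, agent $i$ observes $O^i_t=y^i$. With probability $\tau(M_t)$ they *synchronize*: each is told so and observes $O^i_t=X_t$. The noise is independent across uses.

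A *channel* is a mechanism with $\tau\equiv0$. It has *positive capacity* if, for some $i$ and some fixed $m^{-i}$, the law of $y^{-i}$ depends on $m^i$.

**Information structure and decision strategies:** Agent $i$ chooses $M^i_t$ as a function of
$$I^i_t=(X^i_{1:t},M^i_{1:t-1},O^i_{1:t-1},U^i_{1:t-1}).$$
It then chooses $U^i_t$ as a function of $(I^i_t,M^i_t,O^i_t)$. Randomization does not help, since random seeds can be fixed.

**Strategy optimization problem:** The agents minimize
$$\mathbb E\sum_{t=1}^T\big[c_t(X_t,U_t)+\rho_t(X_t)\kappa(M_t)\big],\qquad c_t,\rho_t\ge0 .$$
The minimum is denoted by $J^*$. An *instance* lists the initial laws and the tables $P^i_t,c_t,\rho_t$ for every $t$, with rational entries. It is *normalized* if $c_t$ and $\rho_t\kappa$ take values in $[0,1]$.

**Private memory:** A strategy pair has *private memory $b$* if it has the form
$$M^i_t=f^i_t(X^i_t,R^i_t,C^i_t),\qquad (U^i_t,R^i_{t+1})=g^i_t(X^i_t,R^i_t,C^i_t,O^i_t).\tag{1}$$
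Here $R^i_t\in\{0,1\}^b$ and $R^i_1$ is fixed. The *common record* $C^i_t$ may be any function of $I^i_t$, of any size, provided that $C^1_t=C^2_t$ almost surely. In these terms, Proposition 1 of Sudhakara et al. (2021) says that private memory $0$ suffices in their model.

## 3 Preliminary Results and Reduced Mechanisms

Let $W_t(x)$ be the optimal cost from the control step of time $t$ onward, when both agents know that $X_t=x$. Fixing the joint past turns any strategy pair into a pair for this subproblem. This gives the *restart property*: given any joint history with $X_t=x$, the expected cost from that control step onward is at least $W_t(x)$, and after a synchronization this bound can be attained.

A *view* of agent $i$ is a pair $v^i=(m^i,y^i)$ such that $Q(y\mid m)>0$ for some $(m^{-i},y^{-i})$. The *view matrix* is
$$A(v^1,v^2)=Q(y^1,y^2\mid m^1,m^2).$$
Its *blocks* are the connected components of the bipartite graph of its positive entries. We call $\mathsf Q$ *block rank one* if every block has rank one. Each agent can read the label $Z_t$ of the current block from its own view.

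This condition cannot be the criterion as it stands, because a mechanism may have useless inputs or emit useless noise. We remove these first.

A *wiring* $\varphi$ consists of local maps $\alpha^i:\hat{\mathcal M}^i\to\mathcal M^i$ and $\beta^i:\hat{\mathcal M}^i\times\mathcal Y^i\to\hat{\mathcal Y}^i$. Given $\hat m^i$, agent $i$ sends $\alpha^i(\hat m^i)$ and translates the output by $\beta^i$. The resulting mechanism $\mathsf Q^\varphi$ is
$$\kappa^\varphi(\hat m)=\kappa(\alpha(\hat m)),\qquad Q^\varphi(\hat y\mid\hat m)=\sum_{y:\,\beta(\hat m,y)=\hat y}Q(y\mid\alpha(\hat m)).$$
We regard a mechanism as the vector of all its numbers $Q(y\mid m)$ and $\kappa(m)$. We say that $\mathsf Q$ *dominates* $\mathsf Q'$, written $\mathsf Q\succeq\mathsf Q'$, if $\sum_\varphi\theta_\varphi\mathsf Q^\varphi\le\mathsf Q'$ for some probability vector $\theta$. Smaller entries mean lower tariffs and more frequent synchronization. Wirings compose and act linearly with nonnegative coefficients, so $\succeq$ is transitive.

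**Lemma 1 (Comparison).** *Let $\mathsf Q\succeq\mathsf Q'$. In any instance, every strategy pair for $\mathsf Q'$ can be replaced by a pair for $\mathsf Q$ of no greater cost. If the first has private memory $b$, so does the second until its first synchronization.*

*Proof.* See Appendix A. ∎

A *contraction* of $\mathsf Q$ either deletes one input of an agent who has at least two, or merges two views of one agent that have the same input. Each contraction is a wiring of $\mathsf Q$. We call $\mathsf Q$ *reduced* if no contraction dominates it.

Starting from any $\mathsf Q$, pass to a dominating contraction as long as one exists. Each check is a linear program, and each step decreases the total number of inputs and views. The reduced mechanism $\mathsf Q^\circ$ obtained in this way is a *core* of $\mathsf Q$. It is a wiring of $\mathsf Q$ and dominates $\mathsf Q$. By Lemma 1, the two have the same optimal cost in every instance.

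**Definition.** A mechanism is *separable* if it has a core that is block rank one.

A wiring of $\mathsf Q$ to its own alphabets is a *symmetry* if each $\alpha^i$ is a permutation, each map $(\alpha^i(m),y)\mapsto(m,\beta^i(m,y))$ permutes the views, and $\mathsf Q^\varphi=\mathsf Q$. The next lemma says that a linear cost can single out the intended use of a reduced mechanism.

**Lemma 2 (Rigidity).** *If $\mathsf Q$ is reduced, there is a rational vector $w\ge0$ such that $\langle w,\mathsf Q^\varphi\rangle\ge\langle w,\mathsf Q\rangle+1$ for every wiring $\varphi$ of $\mathsf Q$ to its own alphabets that is not a symmetry.*

*Proof.* See Appendix A. ∎

## 4 Simplified Strategies and Centralized Reformulation

This section extends the arguments of Mahajan (2013) and Sudhakara et al. (2021) to general mechanisms.

**Proposition 1.** *For every mechanism and instance, there is an optimal pair in which each agent uses only its current state, the time and outcome of the last synchronization, and its own views since then. If the mechanism is block rank one, the views can be replaced by their block labels.*

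*Proof.* By the restart property, it suffices to treat one stretch that begins at time 1 or at a synchronization and ends at the next synchronization, with terminal cost $W_t$. Within a stretch, a joint history $(h^1,h^2)$ has probability
$$F^1(h^1)\,F^2(h^2)\prod_sA(v^1_s,v^2_s),$$
where $F^i$ collects the initial law, transitions and strategy of agent $i$.

Fix the strategy of agent 2. The posterior of $h^2$ given $h^1$ is proportional to $F^2(h^2)\prod_sA(v^1_s,v^2_s)$. It depends on $h^1$ only through the views, and it does not depend on agent 1's strategy. If the rows within each block are proportional, it depends only on the labels.

This posterior, together with agent 1's current state and action, determines its expected cost and the law of its next observation. Agent 1 therefore faces an MDP whose state is $X^1_t$ together with the views or labels, and a Markov strategy is optimal. Now fix that strategy and repeat the argument for agent 2. ∎

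For a block rank one mechanism, summing over the outputs in block $z$ gives $\mathbb P(Z_t=z\mid M_t=m)=a^1_z(m^1)a^2_z(m^2)$, with nonnegative rational factors. The coordinator can therefore track one unnormalized belief $\pi^i$ per agent. Write $\pi(x)=\pi^1(x^1)\pi^2(x^2)$, and let $P^i_{t,\lambda}$ be agent $i$'s transition matrix under the control prescription $\lambda^i$.

**Proposition 2.** *For a block rank one mechanism, $J^*$ equals $J_1$ evaluated at the initial laws, where $J_{T+1}=0$ and*
$$J_{t^+}(\pi^1,\pi^2)=\min_{\lambda^i:\mathcal X^i\to\mathcal U^i}\Big[\sum_x\pi(x)c_t(x,\lambda(x))+J_{t+1}(\pi^1P^1_{t,\lambda},\pi^2P^2_{t,\lambda})\Big],$$
$$\begin{aligned}J_t(\pi^1,\pi^2)=\min_{\gamma^i:\mathcal X^i\to\mathcal M^i}\Big[&\sum_x\pi(x)\big(\rho_t(x)\kappa(\gamma(x))+\tau(\gamma(x))J_{t^+}(\delta_{x^1},\delta_{x^2})\big)\\&+\sum_zJ_{t^+}\big(\pi^1\cdot(a^1_z\circ\gamma^1),\ \pi^2\cdot(a^2_z\circ\gamma^2)\big)\Big].\end{aligned}$$
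*For every separable mechanism, $J^*$ is computable in polynomial space.*

*Proof.* A strategy pair as in Proposition 1 assigns prescriptions to each common history. Under them, the joint probability of the labels and the current state is the product of the two displayed measures. Different branches can be optimized separately, which gives the recursion.

The recursion has depth $2T$. Every number in it is a sum of products of $O(T)$ input numbers, and so has polynomial length. Depth-first evaluation uses polynomial space. For a separable mechanism, apply this to its core. ∎

## 5 General Communication Mechanisms

A converse must deal with the fact that agents may use a mechanism however they like, while the dynamics and costs never see its outputs. We first define a problem without this difficulty, and then use Lemma 2 to embed it.

A *test* has $T$ rounds. Agent $i$ has a finite register $S^i_t$, which it observes but does not control. The initial values $S^1_0,S^2_0$ are independent. Round $t$ proceeds as follows.

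1. The inputs are drawn independently from prescribed laws $p^i_t(\cdot\mid S^i_{t-1})$, all of whose entries are at least $1/(2|\mathcal M^i|)$.
2. If the mechanism synchronizes, the test ends with loss $0$.
3. Otherwise agent $i$ sees its view $V^i_t$, and $S^i_t$ is a prescribed function of $(t,S^i_{t-1},V^i_t)$.

After round $T$, each agent gives an answer $B^i$, and the loss is $d(S_T,B)\in[0,1]$. The answers are the agents' only decisions. Let $D^*$ be the minimum expected loss.

**Lemma 3 (Embedding).** *Let $\mathsf Q$ be reduced. There is a constant $\epsilon_0>0$ such that every test can be converted in polynomial time into a number $J_0$ and a normalized instance of horizon $T$, with local state spaces at most a constant factor larger than the register spaces, for which the following hold.*

*(a) $J^*=J_0+\epsilon_0D^*$.*

*(b) Suppose a strategy pair has cost at most $J^*+\epsilon_0e$ and has private memory $b$ until its first synchronization. Then there is a test strategy of the following form. Agent $i$ computes $C^i_t$ from its own data up to round $t$. Its memory $R^i_{t+1}\in\{0,1\}^b$, and at $t=T$ its answer, are functions of $(S^i_{t-1},V^i_t,R^i_t,C^i_t)$ and of fresh private randomness, which is absent for channels. Its expected loss $D$ satisfies*
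$$D-D^*+\mathbb P(\text{no synchronization and }C^1_{1:T}\ne C^2_{1:T})\le e.\tag{2}$$

*Proof.* The instance asks each agent to send a prescribed input and report the output, and charges the cost $w$ of Lemma 2. The reports drive the registers. See Appendix B for details. ∎

**Theorem 1.** *Let $\mathsf Q$ be any mechanism and let $\mathsf Q^\circ$ be any core of it.*

*(a) If $\mathsf Q^\circ$ is block rank one, every instance has an optimal pair with private memory $0$.*

*(b) Otherwise, for every $T\ge3$ there is an instance with horizon $T$ and $O(T)$ local states in which every optimal pair needs private memory at least $\lfloor (T-1)/2\rfloor$.*

*Private memory $O(T)$ suffices for every mechanism and instance.*

The two conclusions exclude each other, so separability does not depend on the choice of core. By Proposition 1, every block rank one mechanism is separable.

*Proof.* For (a), run the strategies of Proposition 1 for $\mathsf Q^\circ$ through the wiring that produces $\mathsf Q^\circ$. The common record is the last synchronization and the labels since then. For the final claim, store the views of Proposition 1 privately.

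For (b), we define a test for $\mathsf Q^\circ$ with uniform inputs. Choose non-proportional columns $v_0,v_1$ in one block. They are linearly independent, so there is a rational function $\psi$ of agent 1's view with $\mathbb E[\psi(V^1)\mid V^2=v_k]=k$ for $k=0,1$. Let $\ell=\lfloor(T-1)/2\rfloor$, and put $\omega_j=2^j$ and $\omega_{\ell+j}=-2^j$ for $1\le j\le\ell$.

Agent 1's register starts with a uniform index $H\in\{1,\dots,2\ell\}$ and stores $V^1_H$. Agent 2 has a trivial register and answers $B\in\{0,1\}$. The loss is
$$\tfrac12+\epsilon B\big(2\ell\,\omega_H\psi(V^1_H)+\tfrac12\big),$$
where $\epsilon>0$ is small enough to keep it in $[0,1]$.

For $p,q\in\{0,1\}^\ell$, suppose agent 2's first $2\ell$ views spell $(p,q)$ in the alphabet $\{v_0,v_1\}$, and its remaining views are $v_0$. The conditional mean of the bracket is then $[p]-[q]+\frac12$, where $[p]=\sum_j2^jp_j$. The unique optimal answer is therefore $B=\mathbf 1\{[p]<[q]\}$.

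Take the instance of Lemma 3, and suppose an optimal pair for $\mathsf Q$ has private memory $b<\ell$. Lemmas 1 and 3, with $e=0$, give an optimal test strategy whose records agree almost surely. Both properties persist when its private randomness is fixed.

Two view sequences of agent 2 that are compatible with the same view sequence of agent 1 must produce the same record. The block is connected, so any two sequences inside it are joined by a chain of such pairs, changing one round at a time. Hence $C^2_{1:T}$ is the same for all $(p,q)$.

Since $b<\ell$, two prefixes with $[p]<[p']$ lead to the same $R^2_{\ell+1}$. Agent 2 then gives the same answer on $(p,p')$ and on $(p',p')$. The optimal answers are $1$ and $0$, a contradiction. ∎

## 6 Approximately Optimal Strategies

The instances in Theorem 1 have exponentially small cost gaps, so they leave open whether private history can be ignored at little cost. We now rule this out for channels of positive capacity.

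**Theorem 2.** *For every non-separable channel of positive capacity, there is $c>0$ with the following property. For all $b\ge0$ and $T\ge(b+1)/c$, there is a normalized instance with horizon $T$ and $O(b+1)$ local states in which every pair with private memory $b$ has cost at least $J^*+cT/(b+1)$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *For every non-separable channel of positive capacity and every $\eta>0$, it is NEXP-hard to approximate $J^*$ within additive error $T^{1-\eta}$ on normalized instances.*

The reduction starts from a gap version of dependency quantified Boolean formulas (Peterson and Reif, 1979). A *dependency formula* is a 3-CNF in variables $a_1,\dots,a_L,f_1,\dots,f_n$, together with sets $E_1,\dots,E_n\subseteq\{1,\dots,L\}$. An *assignment* sets $f_p=F_p(a)$, where $F_p$ depends only on the coordinates in $E_p$.

**Lemma 4.** *For every language in NEXP, there is a polynomial-time map from inputs to dependency formulas, together with a polynomially bounded integer $N$ that is at least $L$, $n$ and the number of clauses, with the following properties. For inputs in the language, some assignment satisfies the formula for all $a$. For other inputs, every assignment violates it for at least a $1/N$ fraction of $a$.*

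*Proof.* See Appendix D. ∎

*Proof of Theorem 3.* A block of rank at least two lets a test deliver a random word $a$ with rare erasures that the sender cannot detect. An erasure at position $j$ checks that an answer does not depend on $a_j$. See Appendix E for details. ∎

## 7 Examples

**State sharing with erasures.** Let $\mathcal M^i=\{0,1\}$ and $\kappa(m)=m^1\vee m^2$. If either agent makes a request, they synchronize with probability $1-p_e$. If both requests are observed otherwise, the view matrix is diagonal and the mechanism is separable. These are the models of Sudhakara et al. (2021). They also reveal the requests upon success, which does not change the optimal cost, by the restart property.

**Anonymous failures.** Suppose instead that $p_e>0$ and that, without synchronization, the agents observe only $m^1\vee m^2$. The view matrix then has the block
$$\begin{pmatrix}0&p_e\\p_e&p_e\end{pmatrix}.$$
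To see that the mechanism is reduced, take a wiring of positive weight in a mixture that is at most $\mathsf Q$. Since $\kappa(0,0)=0$, it has $\alpha^i(0)=0$. Its outputs must equal $\hat m^1\vee\hat m^2$, which forces $\alpha^i(1)=1$ and makes $\beta^i$ the identity on views. Such a wiring does not factor through a contraction. Hence Theorem 1(b) applies. For $p_e=1$ this is the busy/idle channel, and Theorems 2 and 3 apply as well.

**A noisy link.** A free binary symmetric channel from agent 1 to agent 2, with crossover probability in $(0,\frac12)$, has one block of rank two. Every contraction has zero capacity, so the channel is reduced, and all three lower bounds apply. If agent 1 also sees the output, each block is a single column and the channel is separable.

**Useless noise.** Consider a noiseless bit accompanied by two imperfectly correlated private coins that are independent of the input. This mechanism is not block rank one. It is nevertheless separable, because a mixture of wirings reproduces the coins.

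## 8 Conclusion

For two agents with independent dynamics and a finite memoryless mechanism, private history is dispensable in every instance exactly when the mechanism is separable. For non-separable channels of positive capacity, approximation within $T^{1-\eta}$ removes neither the need for private memory nor the computational hardness. We have not treated more than two agents. Theorems 2 and 3 do not cover mechanisms that synchronize or channels of zero capacity, and the complexity at additive error $\epsilon T$ remains open.

## References

- M. Allen and S. Zilberstein. Complexity of decentralized control: special cases. *NeurIPS*, 2009.
- L. Babai, L. Fortnow and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1, 1991.
- D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.
- D. Bernstein, R. Givan, N. Immerman and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.* 27, 2002.
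- A. Bulatov and M. Grohe. The complexity of partition functions. *Theoret. Comput. Sci.* 348, 2005.
- J. Crémer and R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56, 1988.
- C. Goldman and S. Zilberstein. Decentralized control of cooperative systems: categorization and complexity analysis. *JAIR* 22, 2004.
- P. Hell and J. Nešetřil. The core of a graph. *Discrete Math.* 109, 1992.
- D. Kartik, S. Sudhakara, R. Jain and A. Nayyar. Optimal communication and control strategies for a multi-agent system in the presence of an adversary. arXiv:2209.03888, 2022.
- J. Kilian. More general completeness theorems for secure two-party computation. *STOC*, 2000.
- I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity* 8, 1999.
- E. Lehrer, D. Rosenberg and E. Shmaya. Signaling and mediation in games with common interests. *Games Econom. Behav.* 68, 2010.
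- X. Liu, H. You and K. Zhang. Principled learning-to-communicate with quasi-classical information structures. arXiv:2603.03664, 2026.
- A. Mahajan. Optimal decentralized control of coupled subsystems with control sharing. *IEEE Trans. Autom. Control* 58, 2013.
- H. Maji, M. Prabhakaran and M. Rosulek. A unified characterization of completeness and triviality for secure function evaluation. *INDOCRYPT*, 2012.
- A. Nayyar, A. Mahajan and D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. *IEEE Trans. Autom. Control* 58, 2013.
- G. Peterson and J. Reif. Multiple-person alternation. *FOCS*, 1979.
- A. Polishchuk and D. Spielman. Nearly-linear size holographic proofs. *STOC*, 1994.
- Z. Rabinovich, C. Goldman and J. Rosenschein. The complexity of multiagent systems: the price of silence. *AAMAS*, 2003.
- C. Shannon. A note on a partial ordering for communication channels. *Information and Control* 1, 1958.
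- S. Sudhakara, D. Kartik, R. Jain and A. Nayyar. Optimal communication and control strategies in a multi-agent MDP problem. arXiv:2104.10923, 2021.
- H. Tavafoghi, Y. Ouyang and D. Teneketzis. A unified approach to dynamic decision problems with asymmetric information: nonstrategic agents. *IEEE Trans. Autom. Control* 67, 2022.
- D. Teneketzis. On the structure of optimal real-time encoders and decoders in noisy communication. *IEEE Trans. Inf. Theory* 52, 2006.
- J. Walrand and P. Varaiya. Optimal causal coding-decoding problems. *IEEE Trans. Inf. Theory* 29, 1983.
- H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 1975.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Primes refer to $\mathsf Q'$. We use induction on the horizon. The subproblem defining $W_t(x)$ is one control step followed by a shorter instance, so we may assume $W_t\le W'_t$ for all $t$.

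Let $\sigma$ be a pair for $\mathsf Q'$, and let $(\bar Q,\bar\kappa)=\sum_\varphi\theta_\varphi\mathsf Q^\varphi\le\mathsf Q'$. Draw wirings $\varphi_1,\dots,\varphi_T$ independently from $\theta$. Run $\sigma$ through them until the first synchronization, and continue optimally afterwards.

For an unsynchronized joint history $h$ of $\sigma$, let $G(h)$ and $G'(h)$ be the expected remaining costs in the new and old systems. We show $G\le G'$ by backward induction. Control steps are identical in the two systems. At a communication step with state $x$ and inputs $m$,
$$\begin{aligned}G(h)&=\rho_t(x)\bar\kappa(m)+W_t(x)+\sum_y\bar Q(y\mid m)\,[G(h,y)-W_t(x)]\\&\le\rho_t(x)\kappa'(m)+W_t(x)+\sum_yQ'(y\mid m)\,[G'(h,y)-W_t(x)]\ \le\ G'(h).\end{aligned}$$
Both inequalities use the restart property: every continuation of $\sigma$, synchronized or not, costs at least $W'_t(x)\ge W_t(x)$.

Now fix a sequence of wirings of positive weight whose cost is at most the average. Wirings need no memory, so the form (1) is preserved. Every simulated unsynchronized history has positive probability under $\sigma$, so the records still agree. ∎

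**Proof of Lemma 2.** All wirings here go to the alphabets of $\mathsf Q$. Suppose
$$\sum_\varphi\theta_\varphi\mathsf Q^\varphi\le\mathsf Q.\tag{3}$$
We show that every $\varphi$ with $\theta_\varphi>0$ is a symmetry.

Let $\mathcal P$ be the convex hull of all the $\mathsf Q^\chi$ plus the nonnegative orthant. Every vertex of $\mathcal P$ equals $\mathsf Q^\chi$ for some wiring $\chi$. Applying this $\chi$ to (3) gives
$$\mathsf Q^\chi=\sum_\varphi\theta_\varphi\big((\mathsf Q^\varphi)^\chi+r\big)\quad\text{for some }r\ge0 .$$
Each bracket lies in $\mathcal P$, so each one of positive weight equals the vertex. Thus $(\mathsf Q^\varphi)^\chi\le\mathsf Q^\chi$. Since $\mathsf Q\in\mathcal P$, it is at least a convex combination of vertices. Hence $\mathsf Q^\varphi\succeq\mathsf Q$.

If some $\alpha^i$ missed an input, then $\mathsf Q^\varphi$ would be a wiring of the contraction deleting that input, and this contraction would dominate $\mathsf Q$. So both $\alpha^i$ are permutations. For the same reason, $\beta^i$ cannot merge two views.

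The vector $\mathsf Q^\varphi$ is therefore a rearrangement of the vector $\mathsf Q$. Comparing coordinate sums shows that (3) is an equality. All its vectors have the same Euclidean norm, so strict convexity gives $\mathsf Q^\varphi=\mathsf Q$. Thus $\varphi$ is a symmetry.

It follows that $\mathsf Q$ lies outside the polyhedron formed by the convex hull of the non-symmetries plus the orthant. A rational functional strictly separates them. It is nonnegative because the polyhedron is closed upward, and scaling it gives $w$. If the polyhedron is empty, take $w=0$. ∎

## Appendix B: Proof of Lemma 3

Write the coordinates of $w$ as $w(m)$ and $w(m,y)$, and let $a=\langle w,\mathsf Q\rangle$.

**The instance.** Let $X^i_t=(S^i_{t-1},\hat M^i_t,N^i_t)$. Here $\hat M^i_t$ is drawn from the test's input law, and $N^i_t$ is a fresh uniform *tag* in $\{1,\dots,K\}$. A control action is either a *report* $\hat y^i\in\mathcal Y^i$ or a *claim*, which names the other agent's tag. Claims let the agents prove that they synchronized. At time $T$ the action also contains the answer. For a channel, take $K=1$ and allow no claims.

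If agent $i$ reports and $(\hat M^i_t,\hat y^i)$ is a view, its register is updated with that view. Otherwise the register moves to an absorbing value $\dagger$, at which the input law is uniform. The test loss is charged at time $T$, unless a register is at $\dagger$.

Each round also has an *audit cost*. Let $p(\hat m)$ be the product of the two current input probabilities. The audit price is $\rho=w(\hat m)/p(\hat m)$. The audit control cost is

- $w(\hat m,\hat y)/p(\hat m)$ if both agents report;
- a constant $P_0$ if some claim is wrong;
- zero otherwise.

Honest agents send $\hat m^i$, report their outputs, and claim correctly upon synchronization. Their expected audit cost is $a$ in every round.

**One round.** Fix the joint history before $(\hat M_t,N_t)$ is drawn. Each agent's strategy is then a one-round rule. For a tag pair $\nu$, the two rules define a wiring $\varphi_\nu$, in which claims are replaced by a default report.

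Call $\nu$ *clean* if, given $\nu$, a claim without synchronization has probability zero. Given a clean $\nu$, the expected audit cost is at least $\langle w,\mathsf Q^{\varphi_\nu}\rangle$. Call the rules *faithful* if every $\nu$ is clean and every $\varphi_\nu$ is a symmetry.

Put $r_0=\sum_i|\mathcal M^i||\mathcal Y^i|$. If $\mathsf Q$ is not a channel, choose $K\ge2(r_0+1)(a+1)$. Let $g=1/(2K^2)$. We show that, for a large constant $P_0$, the expected audit cost is always at least $a$, and is at least $a+g$ for unfaithful rules.

*Case I: a wrong claim has positive probability.* That probability is bounded below by a constant depending only on $\mathsf Q$ and $K$. So for large $P_0$ the cost exceeds $a+1$.

*Case II: no claim is wrong, but some tag pair is not clean.* Say agent 1 claims $\nu^*$ after sending $m^1$ and receiving $y^1$. Some input $m^2$ makes this view possible. Agent 2 never sends $m^2$ when its tag differs from $\nu^*$, since the claim could then be wrong. So $\varphi_\nu$ is not a symmetry when $\nu^2\ne\nu^*$.

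For each value of its own tag, agent $i$ can claim at most $|\mathcal M^i||\mathcal Y^i|$ different tags without synchronization. All claims are right, so at most $r_0K$ tag pairs are not clean. By Lemma 2, the cost is at least
$$\Big(1-\frac{r_0+1}{K}\Big)(a+1)\ge a+\tfrac12 .$$

*Case III: all tag pairs are clean.* Lemma 2 gives cost at least $a$, and at least $a+1/K^2$ if some $\varphi_\nu$ is not a symmetry.

**All rounds.** Let the total cost be $\epsilon_0\big(\frac2g\cdot\text{audit}+\text{loss}\big)$. The audit costs are bounded by a constant, so a constant $\epsilon_0$ normalizes the instance. Put $J_0=2\epsilon_0Ta/g$. Honest play with optimal answers costs $J_0+\epsilon_0D^*$.

Conversely, take any pair, with cost $J$. Let $u$ be the probability that the rules are unfaithful in some round up to the first synchronization. The expected audit cost is at least $Ta+gu$.

Define a test strategy by simulation. On seeing the view $(\hat m^i,\hat y^i)$, agent $i$ draws a tag and computes the input that its original strategy would send. It then feeds that strategy the output, among those that form a view with this input, which the strategy would report as $\hat y^i$. If there is no unique such output, it uses a default. At the end it gives the simulated answer.

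In a faithful round this inverse exists and $\mathsf Q^{\varphi_\nu}=\mathsf Q$. So the simulated and real histories have the same transition law, including the probability of synchronization. They can therefore be coupled to agree up to the first synchronization, except with probability $u$.

Losses lie in $[0,1]$, and the test loss is zero after a synchronization. The simulated expected loss $D$ thus exceeds the real one by at most $u$. Therefore
$$J\ge J_0+\epsilon_0(2u+D-u)=J_0+\epsilon_0(D+u).$$
This proves (a). If the pair has the form (1), the inversion uses only $(X^i_t,R^i_t,C^i_t)$ and $\hat y^i$, and the records agree whenever the coupling succeeds. This proves (b). ∎

## Appendix C: Proof of Theorem 2

We begin with three observations that are also used in Appendix E.

*Passing to the core.* A core of a channel is a channel. If the law of one agent's output does not depend on the other's input, the same holds for all wirings and their mixtures. Between channels, the inequality defining domination is an equality in the $Q$ coordinates. So the core also has positive capacity. By Lemma 1 we may assume that $\mathsf Q$ is reduced. We name the agents so that agent 1's input affects agent 2's output.

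*Sending bits in a test.* Give agent 2 uniform inputs. Give agent 1 one of two designated inputs with probability $\frac12$, and a uniform input otherwise. For suitable designated inputs, the two resulting laws of agent 2's view differ. So $O(\log(1/\zeta))$ repetitions convey a bit with error at most $\zeta$, and decoding needs only the counts of the views.

*Repetition.* Concatenate $k$ copies of an instance, redrawing the local states at the start of each. Given the joint past, play in one copy is a strategy pair for that copy, with the same private memory. So the optimal cost, and any lower bound for private memory $b$, are multiplied by $k$.

**The test.** Let $\mu$ be the law of $(V^1,V^2)$ under uniform inputs, and let $\mu_v$ be the law of $V^1$ given $V^2=v$. For a guess $v$, use the quadratic score
$$d(v^1,v)=\tfrac12\|\mu_v-\delta_{v^1}\|_2^2\in[0,1].$$
Let $d_0$ be the expected score of the guess $V^2$. Given $V^2$, a guess $v$ has excess score $\frac12\|\mu_v-\mu_{V^2}\|_2^2$. Some block has non-proportional columns. So every guess based only on the block label has expected score at least $d_0+\Delta$, for a constant $\Delta\in(0,1]$.

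Let $\ell=\lceil16(b+1)/\Delta^2\rceil$. Agent 1's register starts with a uniform $H\in\{1,\dots,\ell\}$. In the first phase, which has $\ell$ rounds with uniform inputs, it stores $V^1_H$. In the second phase, which has $O(\log^2\ell)$ rounds, it sends $H$ with error at most $1/\ell$. Agent 2, whose register is trivial, then answers with a guess $B$, and the loss is $d(V^1_H,B)$. With full recall it can achieve $D^*\le d_0+1/\ell$.

**The common record carries little.** Take a test strategy from Lemma 3(b), and let $u$ be the probability that its records disagree. Let $\Xi$ consist of $H$, the labels $Z_{1:\ell}$, and all views of the second phase. Given $\Xi$, the pairs $V_j=(V^1_j,V^2_j)$ for $j\le\ell$ are independent, and each has a connected support graph.

We use the following result of Witsenhausen (1975). A finite pair with connected support has maximal correlation below 1, and the maximal correlation of independent pairs is the largest of their individual values. Hence there is a constant $\varrho<1$ such that, given $\Xi$,
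$$\mathbb E(F-G)^2\ge(1-\varrho^2)\operatorname{Var}F$$
for all real functions $F(V^2_{1:\ell})$ and $G(V^1_{1:\ell})$. Apply this to the indicators of $C^2_{1:T}=c$ and $C^1_{1:T}=c$, and sum over $c$. This gives
$$2\,\mathbb P(C^1_{1:T}\ne C^2_{1:T}\mid\Xi)\ge(1-\varrho^2)\Big(1-\max_c\mathbb P(C^2_{1:T}=c\mid\Xi)\Big).$$
So, except with probability $2u/(1-\varrho^2)$, agent 2's record equals a fixed function of $\Xi$. In that case its answer equals a fixed function of $(R,\Xi)$, where $R=R^2_{\ell+1}$ is a $b$-bit function of $V^2_{1:\ell}$.

**The private memory carries little.** This step is the usual bound for the index problem (Kremer et al., 1999). The first phase is independent of $H$ and of the second phase, so
$$I(V_H;R\mid\Xi)=\frac1\ell\sum_{j=1}^\ell I(V_j;R\mid Z_{1:\ell})\le\frac b\ell .$$
A guess that is conditionally independent of $V_H$ given $\Xi$ has expected score at least $d_0+\Delta$. By Pinsker's inequality, every function of $(R,\Xi)$ therefore has expected score at least $d_0+\Delta-\sqrt{b/\ell}$. Consequently
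$$D-D^*+\frac{2u}{1-\varrho^2}\ \ge\ \Delta-\sqrt{b/\ell}-\frac1\ell\ \ge\ \frac\Delta2 .$$
By (2), $e\ge\Delta(1-\varrho^2)/4$. Thus private memory $b$ loses a constant amount in an instance of horizon $O(b+1)$. Repeating this instance as often as fits into $T$ steps, and padding with zero costs, proves the theorem. ∎

## Appendix D: Proof of Lemma 4

We use the theorem of Babai et al. (1991) in its standard form NEXP = PCP(poly, poly). Every language in NEXP has a polynomial-time verifier that tosses coins $z$, computes distinct addresses $x_1(z),\dots,x_k(z)\in\{0,1\}^m$, and reads a proof $\pi:\{0,1\}^m\to\{0,1\}$ at these addresses. For inputs in the language, some proof is always accepted. For other inputs, every proof is accepted with probability at most $\frac12$.

We combine this with random self-reduction (Beaver and Feigenbaum, 1990) and with routing along hypercube edges, in the spirit of Polishchuk and Spielman (1994).

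**Uniform addresses.** Let $\mathbb F$ be the smallest field of characteristic 2 with at least $m+2$ elements. Fix $m+1$ nonzero elements $\xi$. By interpolation there are constants $c_\xi$ such that the multilinear extension $\Pi:\mathbb F^m\to\mathbb F$ of any $\pi$ satisfies
$$\pi(x)=\sum_\xi c_\xi\Pi(x+\xi y)\quad\text{for all }y\in\mathbb F^m .$$
Modify the verifier so that it has access to a table $\Pi$. It answers query $s$ with $1$ exactly when $\sum_\xi c_\xi\Pi(x_s(z)+\xi y_s)=1$, where $y_1,\dots,y_k$ are independent and uniform.

Completeness is preserved. For an arbitrary table, the answers are independent given $z$, with laws that depend only on the addresses. The acceptance probability is thus an average over ordinary proofs, so soundness is preserved too. Let $a\in\{0,1\}^L$ list the bits of $(z,y_1,\dots,y_k)$.

**Moves.** A *move* is a map that flips one coordinate $a_j$ whenever a polynomial-time condition on the other coordinates holds. It permutes $\{0,1\}^L$.

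For each $(s,\xi)$ there are polynomially many moves $g_1,\dots,g_r$ such that the $y_1$ block of $g_1\circ\dots\circ g_r(a)$ is $x_s(z)+\xi y_s$. Indeed, swapping $y_1$ with $y_s$ and multiplying by $\xi$ is an invertible linear map over $\mathbb F_2$, which Gaussian elimination writes as a product of moves. Adding $x_s(z)$ takes one further move per bit.

**The formula.** Introduce an $\mathbb F$-valued unknown $G^{(0)}$ that may depend only on $y_1$. It defines a table by $G^{(0)}(a)=\Pi(y_1)$.

For each $(s,\xi)$, and each move $g_i$ acting on a coordinate $j$, introduce two unknowns $G^{(i)}_0,G^{(i)}_1$ that may not depend on $a_j$. Impose the check on the left below, and make the definition on the right:
$$G^{(i-1)}(a)=G^{(i)}_{a_j}(a),\qquad\qquad G^{(i)}(a):=G^{(i)}_{(g_i(a))_j}(a).$$
If the check holds at $g_i(a)$, then $G^{(i)}(a)=G^{(i-1)}(g_i(a))$. The predicate accepts $a$ if all checks hold and the modified verifier accepts when each $\Pi(x_s(z)+\xi y_s)$ is replaced by the corresponding $G^{(r)}(a)$.

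For an input in the language, take the correct $\Pi$, and let $G^{(i)}_0,G^{(i)}_1$ be the two restrictions of $G^{(i-1)}$. The predicate then always accepts.

For any other input, suppose the predicate rejects with probability $\delta$, and let $N'$ be the total number of moves. Moves preserve the uniform law, so all replacements are correct except with probability $N'\delta$. Hence $1-(N'+1)\delta\le\frac12$, that is, $\delta\ge1/(2N'+2)$.

Finally, split the unknowns into bits. Convert the predicate to a 3-CNF by adding, for each gate, an unknown that may depend on all of $a$. Choosing a sufficiently large polynomial $N$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

We use the three observations and the law $\mu$ from Appendix C. Take a formula from Lemma 4. We may assume that every $f_p$ occurs in some clause.

**Delivering one bit.** A connected block of rank at least two contains two non-proportional rows $v_0,v_1$ that share a positive column. Let $\nu_0\ne\nu_1$ be the conditional laws of $V^2$ given these rows.

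A *trial* consists of $2r$ rounds with uniform inputs. It *succeeds with bit 0* if agent 1's views are $(v_0,v_1)$ repeated $r$ times, and it *succeeds with bit 1* if they are $(v_1,v_0)$ repeated $r$ times. As in von Neumann's coin trick, these events are equally likely. Each has probability $e^{-O(r)}$. Given the bit, agent 2's views in the trial have law
$$P_0=(\nu_0\otimes\nu_1)^{\otimes r}\quad\text{or}\quad P_1=(\nu_1\otimes\nu_0)^{\otimes r}.$$

Let $\omega=\sum\min(P_0,P_1)$. The shared column gives $\omega\ge e^{-O(r)}$, while $\omega\le\sum\sqrt{P_0P_1}=e^{-\Omega(r)}$. We can therefore choose $r=O(\log N)$ with
$$N^{-O(1)}\le\omega\le\frac1{128N^7},\qquad\text{and we put}\qquad\zeta=\frac\omega{128N^5}.$$

For each $j\le L$, the test runs polynomially many trials. After each trial, agent 1's register sends a flag saying whether the trial succeeded. The first success defines $a_j$. Agent 2's register obtains $\hat a_j$ by maximum likelihood from the first trial whose flag it decodes as a success. Missing bits default to 0.

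Choose the numbers of trials and flag repetitions so that, with probability at least $1-\zeta$, every $j$ has a success and all flags are decoded correctly. Call this event *good*.

Let $\Omega$ record the positions of the first successful trials and all views outside those trials. It determines whether the good event occurs. Given a good $\Omega$, the word $a$ is uniform and determines agent 1's remaining views. Agent 2's remaining views are independent samples from $P_{a_1},\dots,P_{a_L}$.

These samples can be generated as follows. Mark each $j$ as *erased* with probability $\omega$, independently. Draw three independent auxiliary samples for each $j$, from the laws
$$\frac{\min(P_0,P_1)}{\omega},\qquad\frac{(P_0-P_1)^+}{1-\omega},\qquad\frac{(P_1-P_0)^+}{1-\omega}.$$
Give agent 2 the first sample if $j$ is erased. Otherwise give it the second if $a_j=0$ and the third if $a_j=1$. At every position that is not erased, $\hat a_j=a_j$.

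**The loss.** Let $s(a)=\sum_jja_j$. Agent 1's register starts with a uniform clause. It records $s(a)$ and the bits $a_j$ that occur in that clause. Agent 2's register starts with a uniform $p\le n$ and records $s(\hat a)$. Together with the views of the current trial and the flag counts, this takes polynomially many register values.

Agent 1 answers with values for the $f$-variables of its clause, and agent 2 answers with a value for $f_p$. The loss is 1 if either of the following holds, and 0 otherwise.

1. Agent 1's answer and the recorded bits violate the clause.
2. The variable $f_p$ occurs in the clause, $|s(a)-s(\hat a)|\notin E_p$, and the two values of $f_p$ differ.

**Completeness.** Suppose an assignment satisfies the formula for all $a$. Let agent 1 answer according to it at $a$, and agent 2 according to it at $\hat a$.

On the good event with at most one erasure, either $\hat a=a$, or the two words differ only at position $|s(a)-s(\hat a)|$. In both cases there is no loss. Therefore
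$$D^*\le\zeta+(L\omega)^2\le\frac{\omega}{64N^5}.$$

**Soundness.** Suppose every assignment violates the formula with probability at least $1/N$. Fix a test strategy, a good $\Omega$, and all auxiliary samples. Let $\lambda$ be the conditional expected loss.

Agent 1's answer is now a function of its clause and of $a$. Let $F_p(a)$ be agent 2's answer when nothing is erased, and let $F_{p,j}(a)$ be its answer when only $j$ is erased. The function $F_{p,j}$ does not depend on $a_j$.

Each choice of a clause, an index $p$, and an erasure set of size at most one has probability at least $\omega/(2N^2)$, independently of $a$. Given any such choice, a loss therefore has probability at most $u:=2N^2\lambda/\omega$. In particular, each of the following events has probability at most $u$ over $a$:

- agent 1's answer violates a given clause;
- its value for a given $f_p$ in that clause differs from $F_p$;
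- that value differs from $F_{p,j}$, for a given $j\notin E_p$.

The last bound holds because $|s(a)-s(\hat a)|\in\{0,j\}$ when only $j$ is erased.

It follows that $\mathbb P(F_p\ne F_{p,j})\le2u$ for $j\notin E_p$. So resampling $a_j$ changes $F_p$ with probability at most $4u$. Resampling all coordinates outside $E_p$, one at a time, changes it with probability at most $4Lu$. Fixing the resampled values suitably gives a function $\tilde F_p$ that depends only on $E_p$ and differs from $F_p$ with probability at most $4Lu$.

The functions $F_p$ violate each clause with probability at most $4u$. Hence the assignment $\tilde F$ violates the formula with probability at most $4Nu+4nLu\le8N^2u$. This probability is at least $1/N$, so $\lambda\ge\omega/(16N^5)$. Averaging over $\Omega$ and the auxiliary samples gives
$$D^*\ge(1-\zeta)\frac{\omega}{16N^5}\ge\frac\omega{32N^5}.$$

**Amplification.** By Lemma 3(a), we obtain a normalized instance of polynomial size and horizon $T_0$. Its optimal costs in the two cases are separated by a known interval of length $\delta=\epsilon_0\omega/(64N^5)\ge N^{-O(1)}$.

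Concatenate $k$ copies, where $k$ is the least integer with $k^\eta>2T_0/\delta$; we may assume $\eta\le1$. The result still has polynomial size. Its horizon is $T=kT_0$, and its gap is $k\delta>2T^{1-\eta}$. An approximation of $J^*$ within $T^{1-\eta}$ therefore decides the language. ∎
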